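\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\prob}[1]{\textnormal{\textsc{#1}}}
\newcommand{\MSAT}{\prob{M2SAT}}
\newcommand{\VC}{\prob{Vertex Cover}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ost}{\mathcal{O}^*}
\newcommand{\I}{\mathcal{I}}
\newcommand{\yes}{\texttt{yes}}
\newcommand{\cqed}{\hfill$\diamond$}
\newcommand{\collapse}{\ensuremath{\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}}}

\title{A Simpler View on the Hardness of\\ Multistage 2-Satisfiability}
\author{Claude}
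\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \prob{Multistage 2-SAT}, a list of 2-CNF formulas over $n$ variables has to be satisfied one after the other, changing at most $d$ variables in each step.
Fluschnik (2020) proved NP-hardness for two stages and, by a separate reduction, for $d=1$ with six clauses per stage.
He also excluded running time $2^{o(n)}$ under the Exponential Time Hypothesis.
We obtain the second hardness result directly from the first: one additional variable turns any instance into an equivalent one with $d=1$ and at most two clauses per stage.
This shortens the proof and lowers six clauses to two, which is optimal unless $\mathrm{P}=\mathrm{NP}$.
We also note that a side claim of that paper, W[1]-hardness regarding $d$ for two stages, is false unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{abstract}

\section{Introduction}

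A single 2-CNF formula can be tested for satisfiability in linear time~\cite{APT79}.
In the multistage model~\cite{EMS14,GTW14}, the input changes over time, and the solution has to follow it by small modifications.
Fluschnik~\cite{Flu20} brought the two together in the following problem.

\medskip
\noindent\prob{Multistage 2-SAT} (\MSAT)\\
\textbf{Input}: Variables $X$, 2-CNF formulas $\phi_1,\dots,\phi_\tau$ over $X$, and an integer $d\ge 0$.\\
\textbf{Question}: Can one pick a satisfying assignment $f_i\colon X\to\{\bot,\top\}$ for each $\phi_i$ so that, for all $i<\tau$, the assignments $f_i$ and $f_{i+1}$ differ on at most $d$ variables?
\medskip

\noindent
Throughout, $n=|X|$, and $m$ is the largest number of clauses in any $\phi_i$.

\paragraph{Motivation.}
The main result of~\cite{Flu20} (Theorems~3.1 and~3.4 there) is that \MSAT{} is NP-hard for $\tau=2$, is NP-hard for $d=1$ and $m=6$, and has no $\Ost(2^{o(n)})$-time algorithm under the Exponential Time Hypothesis (ETH).\footnote{We write $\Ost$ for bounds that hold up to a polynomial in the input length.}
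The case $\tau=2$ is a restatement of \VC.
The work lies in the case $d=1$, which is reduced from \prob{3-SAT}.
There, the majority value of three auxiliary variables is made to alternate.
One determines the states that this gadget can take, uses them to select a literal from each clause, and connects the selections for consecutive clauses by a pigeonhole argument.
We show that the case $d=1$ needs no encoding of a hard problem of its own.

\paragraph{Our Contributions.}
We prove this result with $m=2$ in place of $m=6$ (Theorem~\ref{thm:main}).
The proof is contained in Section~\ref{sec:main} and has one idea.
If $d=1$, then a variable that is forced to flip freezes all other variables, so the clauses of a formula can be checked one at a time.
Letting this variable rest for $k$ steps permits $k$ changes elsewhere.
Thus every instance is equivalent to one with $d=1$ and $m=2$, and both NP-hardness results and the ETH bound come from the same instance of \VC.

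The later sections are not needed for this proof.
The ETH bound for \VC{} relies on the sparsification lemma, so Section~\ref{sec:exp} gives a short alternative that uses only the definition of the ETH.
Under the Strong ETH (SETH), it also shows that the base of the known $\Ost(2^n)$-time algorithm for $d=1$ is optimal.
Section~\ref{sec:further} reads off the bounds of~\cite{Flu20} on the parameter $n-d$ and on kernelization from the same constructions.

We do not reprove two side claims, items~(i) and~(ii) of~\cite[Theorem~3.1]{Flu20}, whose proof has a gap.
Item~(i), W[1]-hardness regarding $d$ for $\tau=2$, is false unless $\mathrm{FPT}=\mathrm{W}[1]$.
Item~(ii) excludes running time $n^{o(d)\cdot f(\tau)}$ under the ETH.
This running time is in fact achievable for $\tau=2$, and we leave the claim open for more stages.
Section~\ref{ssec:fpt} gives the details.

\paragraph{Related Work.}
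Our two-stage reduction is the one from~\cite{Flu20}, specialized to \VC.
Using up the budget by forced changes is also a known idea.
Fluschnik et al.~\cite[Proposition~4.4]{FNRZ19} apply it to \prob{Multistage Vertex Cover} with one edge per stage.
The subquadratic kernel bound in~\cite[Theorem~7.6]{Flu20} uses $k$ alternating variables with $d=k$.

Closest to our construction is one by Fluschnik and Kunz~\cite[Theorem~11]{FK22} for \prob{Multistage 2-Coloring}.
They present the edges of a stage one at a time while a six-vertex gadget consumes the budget.
Their result gives another proof that \MSAT{} is NP-hard for $d=1$ and $m=6$.
However, they start from instances that already have $d=1$, and they prove these hard by a further gadget reduction from \prob{Exact 1-in-3 SAT}.
What we add is the observation that one alternating variable with pauses simulates an arbitrary budget, which makes such a reduction unnecessary.

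\section{Preliminaries}

We call the formulas $\phi_i$ \emph{stages}, the passage from one stage to the next a \emph{step}, and a sequence $(f_1,\dots,f_\tau)$ as in the problem definition a \emph{solution}.
Without loss of generality, $d\le n$, and every stage has at least one clause (otherwise add a clause $x\lor\lnot x$).

\paragraph{Hypotheses.}
Let $N$ denote the number of variables of a \prob{$q$-SAT} instance.
The ETH asserts that, for some $\delta>0$, \prob{3-SAT} has no $\Ost(2^{\delta N})$-time algorithm.
The SETH asserts that there is no $\varepsilon>0$ such that \prob{$q$-SAT} has an $\Ost((2-\varepsilon)^N)$-time algorithm for every fixed $q$~\cite{IP01,IPZ01}.

\paragraph{Vertex Cover.}
Given a graph $G=(V,E)$ with $E\neq\emptyset$ and an integer $0\le k\le|V|$, \VC{} asks whether some set of at most $k$ vertices meets every edge.
It is NP-hard~\cite{Karp72} and, under the ETH, has no $\Ost(2^{o(|V|)})$-time algorithm~\cite{IPZ01}.

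\section{From Two Stages to One Change: NP-hardness}
\label{sec:main}

This section proves the main theorem.

\begin{theorem}
\label{thm:main}
\prob{Multistage 2-SAT} is NP-hard under each of the following restrictions:
\begin{enumerate}[(i)]
\item $\tau=2$, with only negative literals in the first stage and only positive literals in the second;
\item $d=1$, with at most two clauses in every stage.
\end{enumerate}
Under the ETH, neither case has an $\Ost(2^{o(n)})$-time algorithm.
\end{theorem}

\noindent
The following construction takes us from~(i) to~(ii).

\begin{construction}
\label{con:clock}
Let $\I=(X,(\phi_1,\dots,\phi_\tau),d)$ be an instance of \MSAT, and let $b$ be a new variable.
Replace each stage $\phi_i=C_1\land\dots\land C_r$ by the \emph{block} of $2r$ stages
\[
(\lnot b\land C_1),\ (b),\ (\lnot b\land C_2),\ (b),\ \dots,\ (\lnot b\land C_r),\ (b).
\]
Between every two consecutive blocks, insert $d$ further stages $(b)$, called \emph{pauses}.
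The instance $\I'$ consists of these stages over $X\cup\{b\}$ and allows one change per step.
\cqed
\end{construction}

\begin{lemma}
\label{lem:clock}
The instances $\I$ and $\I'$ in Construction~\ref{con:clock} are equivalent.
\end{lemma}

\begin{proof}
Every stage of $\I'$ prescribes the value of $b$.
This value stays the same in each step that enters a pause, and it flips in every other step.

$(\Rightarrow)$\quad
Let $(f_1,\dots,f_\tau)$ be a solution to $\I$.
Give $b$ its prescribed values, and use $f_i$ on $X$ throughout the $i$th block.
Turn $f_i$ into $f_{i+1}$ by changing at most one variable on entering each of the $d$ pauses after this block.
All stages are satisfied, and $X$ changes only when $b$ does not.

$(\Leftarrow)$\quad
In a solution to $\I'$, a step that flips $b$ changes nothing else.
So $X$ has one assignment $f_i$ throughout the $i$th block, and $f_i$ satisfies every clause of $\phi_i$.
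Between this block and the next, only the $d$ steps that enter a pause can change $X$.
Hence $f_i$ and $f_{i+1}$ differ on at most $d$ variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given an instance $(G=(V,E),k)$ of \VC, set
\begin{equation}
\label{eq:vc}
X:=V,\qquad
\phi_1:=\bigwedge_{v\in V}(\lnot v),\qquad
\phi_2:=\bigwedge_{\{u,v\}\in E}(u\lor v),\qquad
d:=k.
\end{equation}
Only the all-false assignment satisfies $\phi_1$, and an assignment satisfies $\phi_2$ exactly if its true variables form a vertex cover.
So \eqref{eq:vc} is a \yes-instance if and only if $G$ has a vertex cover of size at most $k$.
This proves~(i).
Construction~\ref{con:clock} turns \eqref{eq:vc} into an instance with $2|V|+k+2|E|$ stages, at most two clauses per stage, and one allowed change per step.
By Lemma~\ref{lem:clock}, this proves~(ii).
The two instances have $|V|$ and $|V|+1$ variables, so an $\Ost(2^{o(n)})$-time algorithm for either case solves \VC{} in $\Ost(2^{o(|V|)})$ time.
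\end{proof}

\begin{remark}
Two clauses are optimal in~(ii) unless $\mathrm P=\mathrm{NP}$.
Indeed, if $m\le d$, then a solution exists whenever every stage is satisfiable.
Given $f_i$, take any assignment $g$ satisfying $\phi_{i+1}$, and choose in each clause of $\phi_{i+1}$ a literal that is true under $g$.
Overwriting $f_i$ by $g$ on the at most $m$ chosen variables yields a suitable $f_{i+1}$.
\end{remark}

\section{Exponential Lower Bounds Without Sparsification}
\label{sec:exp}

Lemma~\ref{lem:clock} lets us design reductions with whatever values of $d$ and $m$ are convenient.
We use this freedom to reduce directly from \prob{$q$-SAT}.

\begin{theorem}
\label{thm:exp}
For every fixed $q\ge3$, \prob{$q$-SAT} with $N$ variables reduces in polynomial time to \MSAT{} with $d=1$, $m=2$, and $n=N+q+1$.
Hence this case of \MSAT{} has no $\Ost(2^{o(n)})$-time algorithm under the ETH, and no $\Ost((2-\varepsilon)^n)$-time algorithm for any $\varepsilon>0$ under the SETH.
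\end{theorem}

\noindent
As in~\cite[Construction~2]{Flu20}, auxiliary variables select a literal.
Here they return to one fixed state between clauses, so different selections do not interact.

\begin{construction}
\label{con:sat}
Let $\psi=C_1\land\dots\land C_r$ be a $q$-CNF formula over $Y$.
Repeating literals if necessary, write $C_i=(\ell_{i,1}\lor\dots\lor\ell_{i,q})$.
With new variables $a_1,\dots,a_q$, let
\[
\alpha:=\bigwedge_{j=1}^q(a_j)
\qquad\text{and}\qquad
\gamma_i:=\bigwedge_{j=1}^q(\lnot a_j\lor\ell_{i,j})\land\bigwedge_{1\le j<j'\le q}(\lnot a_j\lor\lnot a_{j'}).
\]
The stages are $\alpha,\gamma_1,\alpha,\gamma_2,\dots,\alpha,\gamma_r$, and $d:=q-1$.
\cqed
\end{construction}

\begin{lemma}
\label{lem:sat}
The formula $\psi$ is satisfiable if and only if Construction~\ref{con:sat} yields a \yes-instance.
\end{lemma}

\begin{proof}
$(\Rightarrow)$\quad
Keep a satisfying assignment of $\psi$ on $Y$ in all stages.
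In $\alpha$, set all $a_j$ to true.
In $\gamma_i$, choose a true literal $\ell_{i,j}$ and leave only $a_j$ true among $a_1,\dots,a_q$.
Every step changes $q-1$ variables.

$(\Leftarrow)$\quad
All $a_j$ are true in $\alpha$, and at most one is true in $\gamma_i$.
As only $q-1$ changes are allowed, exactly one $a_j$ is true in each $\gamma_i$, and the assignment of $Y$ never changes.
This assignment makes the corresponding literal $\ell_{i,j}$ true, so it satisfies every $C_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Apply Construction~\ref{con:sat} and then Construction~\ref{con:clock}.
By Lemmas~\ref{lem:sat} and~\ref{lem:clock}, the result is equivalent to the input.
The running-time bounds follow because only $q+1$ variables were added.
\end{proof}

\begin{remark}
For $d=1$, \MSAT{} is solvable in $\Ost(2^n)$ time~\cite[Theorem~4.1]{Flu20}, so the base~$2$ is optimal under the SETH.
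To obtain only the original statement of~\cite[Theorem~3.4]{Flu20}, Construction~\ref{con:sat} alone suffices.
Take $q=3$ and halve every step by inserting a stage $(a_1\lor\lnot a_1)$.
This gives an equivalent instance with $d=1$, $m=6$, and $n=N+3$.
\end{remark}

\section{Parameterized Complexity and Data Reduction}
\label{sec:further}

We turn to the remaining lower bounds stated in~\cite{Flu20}, using the standard terminology of~\cite{DF99}.

\subsection{Lower Bounds From the Same Constructions}

The following recovers Theorems~3.6, 3.1(iii), 7.6, and~7.1 of~\cite{Flu20}, in this order.

\begin{corollary}
Let $f$ be any function and let $\varepsilon>0$.
\begin{enumerate}[(i)]
\item \MSAT{} with $\tau=2$ is W[1]-hard regarding $n-d$.
Under the ETH, \MSAT{} has no $\Ost(n^{o(n-d)\cdot f(\tau)})$-time algorithm.
\item Unless \collapse, \MSAT{} has no problem kernel of size $\Oh(n^{2-\varepsilon}f(\tau))$, of size $\Oh((n+m+\tau)^{2-\varepsilon})$, or of size $\Oh(n^{f(m,d)})$.
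\end{enumerate}
\end{corollary}

\begin{proof}
(i) Deciding whether $G$ has an independent set of size $s$ is W[1]-hard regarding $s$~\cite{DF99} and, under the ETH, impossible in $|V|^{o(s)}$ time~\cite{CHKX06}.
The instance~\eqref{eq:vc} with $k=|V|-s$ asks this question, and it has $\tau=2$ and $n-d=s$.

(ii) Dell and van Melkebeek~\cite{DvM14} proved the following for every $\varepsilon>0$, unless \collapse.
No polynomial-time reduction from \VC{} to any language has output length $\Oh(|V|^{2-\varepsilon})$, and none from \prob{$q$-SAT}, $q\ge3$, has output length $\Oh(N^{q-\varepsilon})$.

The first bound follows since \eqref{eq:vc} has $n=|V|$ and $\tau=2$.
For the second, note that the proof of Lemma~\ref{lem:clock} is unchanged if each $C_j$ is a conjunction of clauses.
Split each formula in~\eqref{eq:vc} into at most $|V|$ groups of at most $|V|$ clauses.
Construction~\ref{con:clock} then gives $n+m+\tau\in\Oh(|V|)$.
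For the third, apply Theorem~\ref{thm:exp} with a fixed $q\ge3$ larger than $f(2,1)$.
\end{proof}

\subsection{Fixed-Parameter Tractability Regarding \texorpdfstring{$d$}{d} for Two Stages}
\label{ssec:fpt}

Items~(i) and~(ii) of~\cite[Theorem~3.1]{Flu20} are derived from the problem of satisfying a 2-CNF formula with \emph{at most} $k$ true variables.
The hardness results quoted for it concern \emph{exactly} $k$ true variables.
The next statement shows that this gap cannot be closed with two stages, unless $\mathrm{FPT}=\mathrm{W}[1]$ or, respectively, the ETH fails.

\begin{proposition}
\MSAT{} with $\tau=2$ is solvable in $\Ost(15^d)$ time, and hence in $\Ost(n^{o(d)})$ time.
\end{proposition}

\noindent
We claim no novelty for the method.
Gima et al.~\cite{GIKKOS24} use a similar encoding to find two distant solutions of one formula.
Fluschnik and Kunz~\cite{FK22} prove fixed-parameter tractability of \prob{Multistage 2-Coloring} under a bound on the total number of changes.

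\begin{proof}
Razgon and O'Sullivan~\cite{RO09} decide in $\Ost(15^k)$ time whether a 2-CNF formula, possibly with repeated clauses, has an assignment violating at most $k$ clauses.
Write $\phi_1$ over $X$ and $\phi_2$ over a disjoint copy $\{x'\mid x\in X\}$, and take each of their clauses $d+1$ times.
For every $x\in X$, add $(x\lor\lnot x')$ and $(\lnot x\lor x')$ once.
An assignment violates at most $d$ clauses exactly if it satisfies both formulas and gives different values to $x$ and $x'$ for at most $d$ variables $x$.
Finally, $15^d\le n^{4d/\log_2 d}$ for $2\le d\le n$.
\end{proof}

\section{Conclusion}

Restricting \prob{Multistage 2-SAT} to one change per step and two clauses per stage costs a single variable and a polynomial increase in the number of stages.
The hardness of this case therefore follows from the hardness of the unrestricted problem, which contains \VC.
Our construction says nothing about instances in which both $\tau$ and $d$ are small.
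In view of Section~\ref{ssec:fpt}, the parameter $\tau+d$ needs to be revisited, as does the question of whether running time $n^{o(d)\cdot f(\tau)}$ is possible for $\tau\ge3$.

\end{document}
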